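# Limits of output-based correct-by-design controller synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observer-based interfaces let a correct-by-design controller run on a partially observed linear model, at the price of a certified error. This work determines when the best achievable error can be established algorithmically. We fix a noise-free rational model with unconstrained inputs, a right-invertible specification output and a full-dimensional polytope of initial states. Specifications are LTL formulae over half-spaces. Exact output-feedback realisability is PSPACE-complete if the unobservable modes disappear from the specification output in finite time. For every other such model, including a stable scalar one, it is undecidable and even $\Sigma^1_1$-hard. Testing a precision up to an additive tolerance, given in binary, is PSPACE-complete when the contribution of these modes decays, as it does under detectability. This test is EXPSPACE-complete when their contribution is bounded but does not decay, and undecidable when it is unbounded.

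## 1 Introduction

Correct-by-design synthesis turns a temporal-logic requirement into a controller together with a guarantee. For controllable linear time-invariant (LTI) models with a measured state and suitably adapted propositions, Tabuada and Pappas [17] showed that this can be done exactly.

In practice the state is rarely measured. Haesaert, Van den Hof and Abate [9] therefore connect a state-based design to the plant through an observer and an interface. For stabilisable and detectable models, their closed loop follows a correct trajectory within a certified distance $\varepsilon$. This leaves three questions. Can an algorithm tell when the error is avoidable? Can it test for the best precision over all controllers? Is detectability the right assumption?

#### Contributions

We answer these questions for noise-free, right-invertible models (Assumption 1), by classifying every such model.

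- Exact output-based synthesis is undecidable as soon as one nonzero unobservable mode reaches the specification output, however fast that mode decays.
- Under detectability, achievability of a precision can be tested up to any positive tolerance in polynomial space.
- Persistent bounded hidden modes make that test EXPSPACE-complete, and unbounded ones make it undecidable.

The lower bounds concern arbitrary controllers, including nonlinear ones with infinite memory. The plant is fixed, and only the specification and the accuracy parameters vary.

#### Related work

Later output-based methods give sufficient conditions. Stamouli, Tsiamis and Pappas [16] compute precision bounds for layered control of partially observed stochastic systems. Majumdar, Ozay and Schmuck [14] give a sound and relatively complete abstraction procedure for finite input and output alphabets, which need not terminate.

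The closest undecidability results for linear dynamics draw their hardness from other sources. Fijalkow et al. [8] use nonconvex input constraints. Karimov et al. [11] treat repeated visits to a hyperplane in dimension ten, and encode a Diophantine equation in a semialgebraic initial set. Here the inputs are free, and one state variable in a fixed interval suffices.

The idea of matching successive machine configurations through labels from an infinite set comes from timed automata [1] and data logics [6]. We show that a controller can be forced to place such labels on the set of states it cannot distinguish, even when errors are allowed. Acceptance of codings of algebraic torus rotations by automata is known to be decidable [4]. We need a sharp space bound for a version with tolerance, and prove it directly.

#### Structure of the article

Sections 2 and 3 give the tools and the problem. Section 4 states the classification. Section 5 proves its lower bounds and Section 6 its upper bounds. Section 7 applies it to the building model of [9].

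## 2 Preliminaries

### 2.1 Specifications and machines

A *specification* $\psi$ is an LTL formula whose propositions are linear inequalities in $z\in\mathbb R^q$, with rational coefficients in binary. We write $\bigcirc$, $\mathsf U$, $\square$, $\lozenge$ for next, until, always and eventually. A run of a Turing machine is *recurrent* if it visits a distinguished state $\star$ infinitely often.

**(F1)** An LTL formula has a Büchi automaton with states of polynomial length and transitions that can be checked in polynomial time [18]. LTL satisfiability is PSPACE-hard with one proposition [7].

**(F2)** For some fixed nondeterministic Turing machine, the set of inputs admitting a recurrent run is $\Sigma^1_1$-complete [10]. A $\Sigma^1_1$-hard set is not recursively enumerable, and neither is its complement.

### 2.2 Real algebra and rotations

**(F3)** For a fixed number of variables and bounded degree, quantifier elimination over the reals takes polynomial time and returns polynomials of bounded degree. In this setting $k$ polynomials have $k^{O(1)}$ sign patterns [3].

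Consider also sentences with a fixed number of quantifier blocks, whose matrix is a Boolean function of the signs of bounded-degree integer polynomials. They can be decided in polynomial parallel time plus the parallel time of that function [15, Theorem 1.1]. Hence polynomial space suffices if the function is computable in polynomial space [5].

**(F4)** Fix an integer $D\ge1$ and $\omega\in\mathbb R^d$ such that each $e^{2\pi i\omega_k}$ is algebraic and $1,\omega_1,\dots,\omega_d$ are linearly independent over $\mathbb Q$. By Baker's theorem [2], a nonzero integer combination of these $d+1$ numbers, with coefficients at most $k\ge2$ in modulus, has modulus at least $k^{-O(1)}$. Its sign is therefore computable in polynomial time.

Let $\nu(t)\in[-\frac12,\frac12)^d$ be the residue of $t\omega$ modulo $\mathbb Z^d$. Combine Baker's bound with the Erdős–Turán–Koksma inequality and the bound on isotropic discrepancy [13, Chapter 2]. This gives $c_1,c_2>0$ with the following property. Among any $W$ consecutive multiples $t$ of $D$, the fraction with $\nu(t)$ in a convex subset of the cube differs from the volume of that subset by at most $c_1W^{-c_2}$.

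## 3 Problem statement

Consider the model

$$
\mathbf M:\qquad x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),\qquad z(t)=Hx(t),
$$

with $x(0)\in\mathbb X_0\subset\mathbb R^n$, measurement $y$ and specification output $z\in\mathbb R^q$. A *controller* is any sequence of maps $u(t)=\kappa_t(y(0),\dots,y(t))$. Inputs are unconstrained.

**Assumption 1.** The matrices are rational, and $\mathbb X_0$ is a bounded rational polytope with nonempty interior. The transfer matrix $H(\lambda I-A)^{-1}B$ has full row rank $q\ge1$.

### 3.1 State-of-the-art guarantees

For a controllable model, the heads of the Brunovský chains form a right-invertible output, and the other Brunovský coordinates are its time shifts. Rectangular propositions in these coordinates, as in [17], are therefore covered.

Some such assumption is needed even under state feedback. On a delay line with $H=I$, a specification can force the iteration of any rational planar piecewise affine map, and such maps simulate Turing machines [12].

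**Definition 1.** A specification $\psi$ is *$\varepsilon$-realisable* if some controller ensures the following. For every $x(0)\in\mathbb X_0$ there is a signal $\bar z\models\psi$ with $\|z(t)-\bar z(t)\|_2\le\varepsilon$ for all $t$.

Given a state-based design for $\psi$, the deterministic accuracy theorem of [9] certifies $\varepsilon$-realisability for a value $\varepsilon$ obtained from a Lyapunov inequality.

### 3.2 Exact and approximate synthesis

For a fixed model $\mathbf M$ we study two problems.

- **EXACT.** Given $\psi$, decide whether it is $0$-realisable.
- **APPROX.** Given $\psi$ and rationals $\varepsilon\ge0$, $\delta>0$ in binary, answer yes if $\psi$ is $\varepsilon$-realisable, and no if it is not $(\varepsilon+\delta)$-realisable. In the remaining cases either answer is allowed.

Reductions to APPROX must produce instances whose answer is prescribed. Constants may depend on $\mathbf M$.

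## 4 Classification of output-based synthesis

Let $\mathcal N=\bigcap_{t<n}\ker CA^t$ be the unobservable subspace. The *hidden signals* are the sequences $(HA^tv)_{t\ge0}$ with $v\in\mathcal N$.

**Theorem 1.** *For every model satisfying Assumption 1, the two problems have the following complexity.*

| Type | Hidden signals | EXACT | APPROX |
|---|---|---|---|
| I | all eventually zero | PSPACE-complete | PSPACE-complete |
| II | all tend to zero, and not type I | $\Sigma^1_1$-hard | PSPACE-complete |
| III | all bounded, and not type I or II | $\Sigma^1_1$-hard | EXPSPACE-complete |
| IV | at least one unbounded | $\Sigma^1_1$-hard | undecidable |

*The lower bounds for APPROX hold with $\varepsilon=0$. For type IV they hold for every fixed $\delta>0$.*

A detectable model has type I or II. If $(A,H)$ is observable, then $A^tv$ is a fixed linear function of $n$ consecutive samples of its hidden signal, so the type can be read from $A|_{\mathcal N}$. Since PSPACE $\ne$ EXPSPACE, the detectability assumption of [9] has an unconditional converse.

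**Corollary 2.** *Under Assumption 1, let $(A,H)$ be observable. Then:*

1. *EXACT is decidable if and only if $A|_{\mathcal N}$ is nilpotent.*
2. *APPROX is solvable in polynomial space if and only if $(A,C)$ is detectable.*
3. *APPROX is decidable if and only if $A|_{\mathcal N}$ has bounded powers.*

**Remark 1.** The model $x(t+1)=\frac12x(t)+u(t)$, $y=0$, $z=x$, $\mathbb X_0=[0,1]$ is controllable, detectable and of type II. Its exactly realisable specifications are thus not recursively enumerable. No sound family of finite, effectively checkable certificates can cover them all, whether it uses abstractions, interfaces or Lyapunov functions.

The proof of Theorem 1 starts from a normal form. A *fibre* is a nonempty set $\mathbb X_0\cap(x+\mathcal N)$. Let $\Pi$ be a rational projection onto $\mathcal N$.

**Lemma 3.** *There is a time $N\ge n$, depending only on $\mathbf M$, such that the following hold for every controller.*

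*(a) All states of a fibre receive the same inputs, and*
$$z(t)=HA^t\Pi x(0)+\sigma(t),$$
*where the offset $\sigma$ depends only on the fibre.*

*(b) The controller can be modified so that on each fibre $\sigma(t)$ takes arbitrarily prescribed values for $t\ge N$, and is unchanged for $t<N$.*

**Proof.** The measurement $y(t)$ equals $\eta_t=CA^tx(0)$ plus a known function of past inputs. By induction, controllers are the same as rules selecting $u(t)$ from $\eta_0,\dots,\eta_t$. The vectors $\eta_0,\dots,\eta_{n-1}$ determine the fibre, and the fibre determines every $\eta_t$. Since $x-\Pi x$ is constant on a fibre, (a) follows.

The transfer matrix has a rational right inverse, which becomes proper after some delay $r$. Put $N=n+r$. Every signal vanishing before time $N$ is then the zero-state response to an input vanishing before time $n$. At time $n$ the fibre is known, so the controller can add the input that produces the desired change of offset. $\square$

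## 5 Lower bounds

PSPACE-hardness holds for all types. Take a formula with one proposition, replace that proposition by $z_1>0$, and prefix $\bigcirc^N$. Fibres are bounded, so by Lemma 3 the controller can give $z_1$ any sign sequence from time $N$ on. A satisfiable formula thus becomes $0$-realisable. An unsatisfiable one is not realisable at any precision. Now apply (F1).

For the other bounds, the controller is made to announce a run of a machine through the sign of one output. After each announced letter it moves the zero level of that output to a point of the fibre. Each initial state records on which side of this cut it lies, and together these records check the run.

### 5.1 Encoding a machine

Fix a nondeterministic machine $\mathcal T$ with a right-infinite tape. Write configurations as words over an alphabet $\Gamma$, with the next transition recorded at the head position. The successor relation can then be checked on windows of three symbols.

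A *table* is an infinite word $\#R_1\#R_2\cdots$. Each row $R_k$ is a finite nonempty sequence of *squares*. The $i$th square consists of three letters
$$\triangleleft\ \ (p,a,a')\ \ \triangleright,$$
with parity $p=i\bmod2$, top symbol $a\in\Gamma\cup\{\bot\}$ and bottom symbol $a'\in\Gamma$. Squares with top symbol $\bot$ are *fresh*, and must form a suffix of the row.

For an input $w$, an LTL formula $\chi_w$ of polynomial size expresses the following conditions, with $\bot$ read as a blank:

- the word is a table;
- the top word of $R_1$ is the initial configuration on $w$, padded with blanks;
- in every row the bottom word is a successor of the top word, and the head stays within the row;
- the state $\star$ occurs infinitely often.

Call a table *stacked* if the bottom word of each row is the top word of the non-fresh squares of the next. Stacked tables satisfying $\chi_w$ exist exactly when $\mathcal T$ has a recurrent run on $w$. A run in space $S$ gives such a table with at most $S$ squares per row.

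To enforce stacking, add propositions $\mathsf L$ and $\mathsf R$, read as "left of the current cut" and "right of the current cut". For a set $\Delta$ of middle letters, define the following formulae, to be evaluated at a letter $\#$:

$$
\begin{aligned}
\mathrm{Off}(\Delta)&=\bigcirc\big((\neg\Delta\vee\mathsf L\vee\mathsf R)\ \mathsf U\ \#\big),\\
\mathrm{In}(\Delta)&=\bigcirc\big(\neg\#\ \mathsf U\ (\triangleleft\wedge\mathsf R\wedge\bigcirc\Delta\wedge\bigcirc\bigcirc\mathsf L)\big),\\
\mathrm{Next}\,\alpha&=\bigcirc\big(\neg\#\ \mathsf U\ (\#\wedge\alpha)\big).
\end{aligned}
$$

The first says that the state avoids the middle cuts of all $\Delta$-squares in the row. The second says that it lies between the outer cuts of one of them.

For $a\in\Gamma$, let $\Delta_{p,a}$ contain the middle letters with parity $p$ and bottom $a$. Let $\Delta^{p,a}$ contain those with parity $p$ and top $a$. Define $\phi_w$ as the conjunction of $\chi_w$ with

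$$\square(\bigcirc\#\vee\mathsf R\vee\bigcirc\mathsf L)\tag{1}$$

and, for all $p$ and $a$, with

$$\square\big(\#\to\mathrm{Off}(\Delta_{p,a})\vee\mathrm{Next}\,\mathrm{In}(\Delta^{p,a})\big),\tag{2}$$

$$\square\big(\#\to\mathrm{In}(\Delta_{p,a})\vee\mathrm{Next}\,\mathrm{Off}(\Delta^{p,a})\big).\tag{3}$$

### 5.2 Encoding in the specification output

Let $\zeta=hx$ be a coordinate of $z$, and let $\gamma\ge0$ be rational. Read $\zeta>\gamma$ as the bit 1 and $\zeta<-\gamma$ as the bit 0. Add an idle letter to the alphabet, and give each letter a distinct code $b_1\cdots b_l$. Transmit that letter as the block
$$0\,1\,1\,0\ \ b_1\,0\ \ b_2\,0\ \cdots\ b_l\,0\ \ *$$
of length $\Lambda=2l+5$. The last sample is unconstrained. It gives $\mathsf L$ if $\zeta<-\gamma$, and $\mathsf R$ if $\zeta>\gamma$. The pattern $11$ identifies the start of each block.

Let blk say that a block starts now, and let act say that a non-idle block does. For a formula $\phi$ over the letters, $\mathsf L$ and $\mathsf R$, put

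$$[\phi]=\mathrm{blk}\wedge\square(\mathrm{blk}\to\bigcirc^\Lambda\mathrm{blk})\wedge\square\lozenge\,\mathrm{act}\wedge\big(\neg\mathrm{act}\ \mathsf U\ (\mathrm{act}\wedge\phi')\big).$$

The translation $\phi'$ reads propositions from the current block and preserves Boolean operations. On temporal operators it is given by

$$(\bigcirc\alpha)'=\bigcirc\big(\neg\mathrm{act}\ \mathsf U\ (\mathrm{act}\wedge\alpha')\big),\qquad(\alpha_1\mathsf U\alpha_2)'=(\mathrm{act}\to\alpha_1')\ \mathsf U\ (\mathrm{act}\wedge\alpha_2').$$

Thus $[\phi]$ has polynomial size. It says that the signal consists of blocks, and that the non-idle ones form an infinite word satisfying $\phi$.

Now let $\mathbf M$ have type II, III or IV. On linear functionals over $\mathcal N$ use the norm
$$\|\ell\|=\max\{\ell(v):v\in(\mathbb X_0-\mathbb X_0)\cap\mathcal N\}.$$
Set $\ell_t(v)=hA^tv$, $\rho_t=\|\ell_t\|$ and $\rho_\infty=\limsup_t\rho_t$. The rational number $\rho_t$ is the largest spread of $\zeta(t)$ over a fibre. Choose the coordinate $\zeta$ so that $\rho_t>0$ infinitely often, with $\rho_\infty>0$ in type III and $\rho_\infty=\infty$ in type IV.

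By compactness there are a functional $\ell_*$ and an infinite set $\mathcal G$ of times $t\ge N$, all congruent modulo $\Lambda$, along which

$$0<\rho_t\to\rho_\infty,\qquad \ell_t/\rho_t\to\ell_*,\qquad\|\ell_t/\rho_t-\ell_*\|\le\tfrac18.\tag{4}$$

Fix any $t_0\in\mathcal G$, put $\rho=\rho_{t_0}$, and define

$$
\begin{aligned}
\psi_{w,\gamma}=\bigcirc^{t_0}\Big(&(0\le\zeta\le\rho)\wedge\bigcirc[\phi_w]\\
&\wedge\big(\zeta\le\tfrac\rho8\to\bigcirc[\square\mathsf L]\big)\wedge\big(\zeta\ge\tfrac{7\rho}8\to\bigcirc[\square\mathsf R]\big)\Big).
\end{aligned}
$$

The last two clauses prevent the controller from placing its cuts outside a fibre of largest spread.

**Lemma 4.** *Let $0\le\gamma\le\rho/16$.*

*(a) If $\psi_{w,\gamma}$ is $\gamma$-realisable, then $\mathcal T$ has a recurrent run on $w$.*

*(b) Suppose $\mathcal T$ has a recurrent run on $w$. If $\gamma=0$, or if the run uses space $S$ with $400S^2\gamma<\rho_\infty$, then $\psi_{w,\gamma}$ is $0$-realisable.*

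**Proof of (a).** Choose $x^0,x^1$ in one fibre with $\ell_{t_0}(x^1-x^0)=\rho$. For $\theta\in[0,1]$, let $\zeta_\theta$ be the output from $(1-\theta)x^0+\theta x^1$. By Lemma 3(a), it is affine in $\theta$ at each time. Let $\bar\zeta_\theta$ satisfy the specification and lie within $\gamma$ of $\zeta_\theta$. All propositions below are evaluated on $\bar\zeta_\theta$.

At a bit position, $\zeta_\theta$ is nonzero and has the sign of $\bar\zeta_\theta$, for every $\theta$. By continuity this sign does not depend on $\theta$. Hence all $\theta$ read the same table, and it satisfies $\chi_w$.

The values $\bar\zeta_0(t_0)$ and $\bar\zeta_1(t_0)$ lie in $[0,\rho]$, and $\bar\zeta_1(t_0)-\bar\zeta_0(t_0)\ge\rho-2\gamma\ge7\rho/8$. Therefore $\theta=0$ always reads $\mathsf L$, and $\theta=1$ always reads $\mathsf R$. At the last sample of each non-idle block, $\theta\mapsto\zeta_\theta$ is thus increasing and has a unique zero $c\in(0,1)$. We call $c$ the cut of that letter. Reading $\mathsf L$ implies $\theta<c$, and reading $\mathsf R$ implies $\theta>c$.

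Apply (1) with $\theta$ equal to a cut. It shows that cuts increase strictly within each row. Each square therefore has an open interval, bounded by its outer cuts, that contains its middle cut. The intervals of a row are disjoint and ordered.

Apply (2) with $\theta$ equal to the middle cut of square $i$ of $R_k$. This point lies in the interval of a non-fresh square $f(i)$ of $R_{k+1}$. That square has the same parity as square $i$, and its top symbol is the bottom symbol of square $i$. The map $f$ is nondecreasing, and it is strictly increasing because parities alternate.

In the same way, (3) gives an injection from the non-fresh squares of $R_{k+1}$ into the squares of $R_k$. The two finite sets have equal size, so $f(i)=i$. Hence the table is stacked. $\square$

**Proof of (b).** Take a stacked table for the run. In each fibre $\Phi$, choose $x^\Phi$ minimising $hA^{t_0}x$, and set $\theta(x)=\ell_*(x-x^\Phi)$ for $x\in\Phi$. We prescribe offsets using Lemma 3(b).

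First make $\zeta(t_0)=\ell_{t_0}(x-x^\Phi)$, which lies in $[0,\rho]$. By (4), $\zeta(t_0)\le\rho/8$ implies $\theta\le\frac14$, and $\zeta(t_0)\ge7\rho/8$ implies $\theta\ge\frac34$.

Number the letters of each row by $j=1,2,\dots$, with $j=0$ for the preceding $\#$. Put
$$c^{(j)}=\frac58-\frac1{4(j+1)},\qquad\mu_j=\frac1{16(j+2)^2},\qquad Z_j=[c^{(j)}-\mu_j,\ c^{(j)}+\mu_j].$$
The intervals $Z_j$ are disjoint, ordered, and contained in $(\frac14,\frac34)$.

Bits can be sent to a whole fibre because it is bounded. To send a letter in position $j$, first send idle blocks until the next block ends at a time $t\in\mathcal G$ with

$$\|\ell_t/\rho_t-\ell_*\|+\gamma/\rho_t\le\mu_j.\tag{5}$$

There are infinitely many such times. For $\gamma=0$ this follows from (4). Otherwise use in addition that $j\le3S$, so that $\mu_j\ge1/(400S^2)$.

At this time $t$ make $\zeta(t)=\ell_t(x-x^\Phi)-\rho_tc^{(j)}$. By (5), a state reads $\mathsf L$ if $\theta$ is left of $Z_j$, and $\mathsf R$ if $\theta$ is right of $Z_j$. The last two clauses of $\psi_{w,\gamma}$ follow.

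A state that does not read $\mathsf R$ in position $j$ lies left of $Z_{j+1}$, which gives (1). A state that reads neither proposition in a middle position $j$ has $\theta\in Z_j$. In the matching square of an adjacent row it therefore reads $\mathsf R$ in position $j-1$ and $\mathsf L$ in position $j+1$. This gives (2) and (3). $\square$

### 5.3 The reductions

*EXACT, types II–IV.* Take the machine of (F2) and $\gamma=0$. By Lemma 4, $\psi_{w,0}$ is $0$-realisable exactly when $w$ admits a recurrent run.

*APPROX, type III.* Let $\mathcal T$ decide an EXPSPACE-complete language in space $S=2^{|w|^{O(1)}}$, and loop in place in $\star$ upon acceptance. Fix a positive rational $c<\min\{\rho/16,\rho_\infty/400\}$ and put $\gamma=c/S^2$. This number has polynomially many bits. By Lemma 4, $w\mapsto(\psi_{w,\gamma},0,\gamma)$ is the required reduction.

*APPROX, type IV.* Given $\delta$, put $\gamma=\delta$ and choose $t_0\in\mathcal G$ with $\rho\ge16\delta$. Let $\mathcal T$ be universal and loop in place in $\star$ upon halting. A halting run uses finite space and $\rho_\infty=\infty$, so Lemma 4 reduces the halting problem to APPROX.

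## 6 Upper bounds

Assume without loss of generality that $\delta\le1$, and put $\beta=\delta/6$. For EXACT in type I put $\varepsilon=\beta=0$.

### 6.1 Reduction to finitely many hidden signals

In types I–III there are a time $T\ge N$, a partition $X_1,\dots,X_J$ of $\mathbb X_0$, and signals $g_j$ with

$$\|HA^t\Pi x-g_j(t)\|_2\le\beta\qquad(x\in X_j,\ t\ge T).\tag{6}$$

In types I and II take $J=1$ and $g_1=0$. In type I the time $T$ is constant. In type II the decay is exponential, so $T=O(\log(1/\beta))$.

In type III the Jordan form shows that $HA^t\Pi$ is the sum of an exponentially decaying term and
$$P(t)=\sum_{|\lambda|=1}\lambda^tP_\lambda,$$
where $\lambda$ ranges over eigenvalues of $A$. Take $T=O(\log(1/\beta))$ and a rational grid with mesh a small multiple of $\beta$. Put $g_j(t)=P(t)v_j$ for a corner $v_j$ of the $j$th grid box. Then $J=O(\beta^{-n})$.

In the rest of this section, *polynomial* means polynomial in $J$ and the input length. A polynomial space bound then gives all the upper bounds of Theorem 1.

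The propositions of $\psi$ cut $\mathbb R^q$ into polynomially many cells, and $\psi$ is a property of words of cells. Write $E^e$ for the sum of a cell $E$ and the closed ball of radius $e$. A signal $z$ is within $\varepsilon$ of a signal satisfying $\psi$ exactly when $z(t)\in E_t^\varepsilon$ for all $t$, for some word $E_0E_1\cdots\models\psi$.

Fix the inputs before time $T$. Classify initial states by their piece $X_j$ and by which relations $z(t)\in E^\varepsilon$, $t<T$, they satisfy. By (F3), the number of classes has a polynomial bound $M$ independent of the inputs.

A *list* $\mathcal F$ consists of at most $M$ entries $(j,E_0\cdots E_{T-1})$. It is *$e$-extendable* if there is one signal $\sigma$ such that each entry extends to an infinite word satisfying $\psi$ with
$$\sigma(t)+g_j(t)\in E_t^{e}\qquad(t\ge T).$$

**Lemma 5.** *There is a polynomial-space test that accepts every $(\varepsilon+\beta)$-extendable list, and accepts only $(\varepsilon+5\beta)$-extendable lists.*

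We prove this in Section 6.2. Given the test, consider the sentence

$$
\begin{aligned}
&\forall\eta_0\,\exists u_0\cdots\forall\eta_{n-1}\,\exists u_{n-1},\dots,u_{T-1},\mathcal F\ \ \forall x:\quad\mathrm{Test}(\mathcal F)\ \wedge\\
&\Big[\Big(x\in\mathbb X_0\wedge\bigwedge_{t<n}CA^tx=\eta_t\Big)\to\bigvee_{(j,E)\in\mathcal F}\Big(x\in X_j\wedge\bigwedge_{t<T}z(t)\in E_t^\varepsilon\Big)\Big].
\end{aligned}\tag{7}
$$

Here $z(t)$ abbreviates its linear expression in $x$ and the inputs. The list is encoded by the signs of polynomially many real variables. There are $2n+1$ quantifier blocks, so (F3) decides (7) in polynomial space.

Suppose $\psi$ is $\varepsilon$-realisable, and use the inputs of a realising controller. In each class meeting the fibre, choose one state and a word witnessing its closeness to $\psi$. These choices give a list satisfying the bracket in (7). By Lemma 3(a) and (6), the list is $(\varepsilon+\beta)$-extendable. If no state is consistent with the $\eta_t$, use the empty list. Hence (7) is true.

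Conversely, suppose (7) is true. Its witnesses define a controller before time $T$ and an $(\varepsilon+5\beta)$-extendable list for each fibre. By Lemma 3(b), we can keep the outputs before $T$ and use the extending signal as the offset afterwards. By (6), the resulting precision is at most $\varepsilon+6\beta$.

Deciding (7) therefore solves APPROX in types I–III, and EXACT in type I.

### 6.2 Proof of Lemma 5

Accept the empty list. Otherwise take one copy of the automaton of (F1) for each entry, and form their Büchi product. Its state set $Q$ has polynomial $\log|Q|$. The initial states are those reached after each copy has read the prefix in its entry.

Let $g=(g_1,\dots,g_J)$ be a tuple of vectors, with norm $\max_j\|g_j\|_2$. A transition is an *$e$-step on $g$* if, for some $\sigma\in\mathbb R^q$, each copy reads a cell $E$ with $\sigma+g_j\in E^e$, where $j$ is the index in its entry. For rational data this can be checked in polynomial space. Moreover,

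$$\text{an }e\text{-step on }g\text{ is an }(e+\|g-g'\|)\text{-step on }g'.\tag{8}$$

An $e$-run is a run made of $e$-steps. Shift time so that $T$ becomes $0$. The list is $e$-extendable exactly when there is an accepting $e$-run along $g(0),g(1),\dots$. Put $e=\varepsilon+\beta$.

In types I and II we have $g=0$, and the usual polynomial-space emptiness test decides this. It remains to treat type III.

**Almost periodicity.** The eigenvalues in $P$ generate a multiplicative group. It is the product of a cyclic group of order $D$ and a free abelian group with generators $e^{2\pi i\omega_1},\dots,e^{2\pi i\omega_d}$. Adjoining $(3+4i)/5$ if necessary, assume $d\ge1$. Then (F4) applies.

Call $\nu(\tau)$ the *drift* of $\tau$, and measure it in the maximum norm $|\cdot|$. For a rational constant $c_0>0$,

$$\|g(t+\tau)-g(t)\|\le c_0|\nu(\tau)|\qquad(t\in\mathbb Z,\ \tau\in D\mathbb Z).\tag{9}$$

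**The test.** Set
$$\xi_1=\min\Big\{\frac14,\frac{\beta}{(2d+5)c_0}\Big\},\qquad\xi=\frac{\xi_1}{5|Q|},\qquad V=(2\xi)^d,\qquad K=9|Q|.$$
Choose an integer $W$ of polynomial bit length with $c_1W^{-c_2}\le V/K$. Let $\tilde g(t)$ be a rational approximation of $g(t)$ within $\beta$, computed from polynomially many digits of the algebraic data and of $\omega$.

A *short run* is an $(e+2\beta)$-run along $\tilde g(0),\dots,\tilde g(\tau-1)$, where $\tau\in D\mathbb Z$, $0\le\tau\le KWD$ and $|\nu(\tau)|\le\xi_1$. A *loop at $s$* is a short run of positive length from $s$ to $s$. The test accepts if some state $s$ has:

1. a short run from an initial state to $s$;
2. a loop, of length $\tau_0$, that visits an accepting state;
3. loops of lengths $\tau_1,\dots,\tau_{d+1}$ whose drifts have $0$ in their convex hull.

To examine condition 3, write $\nu(\tau_i)=\tau_i\omega-p_i$ with $p_i\in\mathbb Z^d$. A convex relation $\sum\alpha_i\nu(\tau_i)=0$ means
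$$\sum_i\alpha_i(\tau_i,p_i)=\Big(\sum_i\alpha_i\tau_i\Big)(1,\omega).$$
No proper rational subspace contains $(1,\omega)$. Condition 3 thus holds exactly when the vectors $(\tau_i,p_i)$ form a basis in which $(1,\omega)$ has positive coordinates. In that case the drifts span $\mathbb R^d$ and have a strictly positive dependence. Hence every vector is a nonnegative combination of them.

By Cramer's rule and (F4), condition 3 and the drift bounds can be checked in polynomial time. The runs can be guessed step by step, using counters of polynomial length. By Savitch's theorem, the test takes polynomial space.

**If the test accepts, the list is $(e+4\beta)$-extendable.** Express $-\nu(\tau_0)$ as a nonnegative combination of the other drifts and rescale. This gives $\alpha_0,\dots,\alpha_{d+1}\in[0,1]$ with $\alpha_0>0$ and $\sum\alpha_i\nu(\tau_i)=0$.

Follow the run of condition 1. Then, in round $k=1,2,\dots$, execute loop $i$ if $\lfloor k\alpha_i\rfloor>\lfloor(k-1)\alpha_i\rfloor$. Loop $0$ is executed infinitely often. Throughout round $k$, the number of executions of loop $i$ so far is within $2$ of $k\alpha_i$. Every loop therefore starts at a time with drift at most $(2d+5)\xi_1$. By (8) and (9), the concatenation is an accepting $(e+4\beta)$-run along $g$.

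**If the list is $e$-extendable, the test accepts.** Take an accepting $e$-run. Call a nonnegative multiple $t$ of $D$ a *mark* if $|\nu(t)|\le\xi$. Time $0$ is a mark. By (F4), each window of $W$ consecutive multiples of $D$ contains at least $WV/2>0$ marks. Consecutive marks are thus at most $WD$ apart.

Choose $K$ consecutive windows so late that each state seen at a mark in them is seen at infinitely many marks. Some state $s$ occupies a set $I$ of marks in these windows with

$$|I|\ge\frac{KWV}{2|Q|}>4WV.\tag{10}$$

For $t<t'$ in $I$, move the segment from $t$ to $t'$ so that it starts at time $0$. By (8) and (9), this gives a loop at $s$ with drift $\nu(t')-\nu(t)$.

Suppose $0$ is not in the convex hull of these drifts. Then some nonzero linear functional of $\nu(t)$ increases strictly along $I$. Use its level sets to cut $[-\xi,\xi]^d$ into $K$ slabs of volume $V/K$. By (F4), each pair of a window and a slab contains at most $2WV/K$ marks. Both indices are monotone along $I$, so $I$ meets fewer than $2K$ such pairs. This contradicts (10). Carathéodory's theorem now gives condition 3.

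Finally, cut the run at its marks. Each piece has length at most $WD$ and drift at most $2\xi$. Some sequence of pieces leads from the initial state to $s$. Since $s$ recurs at marks, another leads from $s$ to $s$ through a piece that visits an accepting state.

Delete cycles of pieces from both sequences, keeping that accepting piece. At most $2|Q|$ pieces remain in each. Concatenate them from time $0$. Every piece is displaced by a time with drift at most $(4|Q|+1)\xi\le\xi_1$. The total drift is at most $\xi_1$, and the total length is at most $KWD$. By (8) and (9), these are short runs, which gives conditions 1 and 2.

This proves Lemma 5 and completes the proof of Theorem 1. $\square$

## 7 Case study in smart buildings

The noise-free building model of [9] has two zone temperatures $z=(x_1,x_2)$ and an ambient deviation $x_3$, with

$$
A=\begin{bmatrix}0.8725&0.0625&0.0375\\0.0625&0.8775&0.0250\\0&0&0.9900\end{bmatrix},\qquad
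B=\begin{bmatrix}0.065&0\\0&0.060\\0&0\end{bmatrix}.
$$

The matrix $HB$ is invertible, so Assumption 1 holds for any full-dimensional rational box of initial states. Small changes to the sensors change the type.

*Perfect sensors for $x_1$ and $x_3$.* Since $A_{12}\ne0$, we have $\mathcal N=\{0\}$. The model has type I, and exact synthesis is decidable.

*Both zone sensors fail.* Now $\mathcal N=\{x_3=0\}$. The matrix $A$ is stable and invertible, so the model has type II. It is still detectable and the design of [9] applies, but exact synthesis is undecidable.

*Bounded sensor errors.* Measure $x_1$ and $x_3$, each with an arbitrary error of size at most $r>0$. Let $\mathbb X_0$ be a rational cube with centre $x_c$ and half-side at most $r$. Since $\|A\|_\infty<1$, the error $-CA^t(x(0)-x_c)$ is admissible, and it makes every initial state look like $x_c$. A controller correct for all errors therefore exists exactly when one exists for $C=0$. That model has type II, so exact synthesis is undecidable although $(A,C)$ is observable.

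*A biased sensor and an unknown load.* Add two constant states: a bias in the sensor of zone 1 and a heat load in zone 2. The extended state matrix has bounded powers. A load shifts the equilibrium temperatures, and a suitable bias hides that shift. The model has type III, and APPROX is EXPSPACE-complete.

## 8 Conclusions and future work

For the models of Assumption 1, the hidden signals determine how far output-based correct-by-design synthesis can be taken. Under detectability, any proposed precision can be tested against all controllers in polynomial space, up to any positive tolerance. The tolerance can be removed only when the hidden signals vanish in finite time. When they fail to decay, polynomial space provably does not suffice.

The classification does not cover process noise or input constraints, and the controllers of Section 6 rely on an exact model. Extensions in these directions remain open, as does the exact degree of undecidability of EXACT.
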